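\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\spec}[1]{\|#1\|_{\mathrm{spec}}}
\newcommand{\kf}[1]{\|#1\|_{(k)}}

\title{Optimally Rescaled Lipschitz Layers in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear layer can be made 1-Lipschitz by rescaling the columns of its parameter matrix, and one would like the result to be as close to orthogonal as possible. The almost-orthogonal Lipschitz (AOL) rescaling of Prach and Lampert is exact for orthogonal columns. On other inputs we show that AOL and its later refinements can miss the smallest possible distance from orthogonality by a factor linear in the width.

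Our main result removes this loss. For every matrix $P$ and every unitarily invariant norm, a randomized algorithm finds a diagonal $D$ such that $W=PD$ is 1-Lipschitz and $\|I-W^\top W\|$ is within a factor $1+\epsilon$ of the minimum. For fixed $\epsilon$, the running time is nearly linear in the number of non-zero entries of $P$, however ill-conditioned $P$ is and however small the minimum is. The result extends to channel-wise rescalings of convolutions.
\end{abstract}

\section{Introduction}
A bound on the Lipschitz constant of a classifier turns its margins into certificates of robustness~\cite{tsuzuku}. The usual way to obtain such a bound is to make every layer 1-Lipschitz. Layers that contract most directions lose signal and gradient with depth, so they should also be close to orthogonal~\cite{anil}.

Prach and Lampert~\cite[Theorem 1]{aol} address both needs by rescaling columns. They prove that $PD$ has spectral norm at most $1$ for the diagonal matrix with $D_{ii}=(\sum_j|P^\top P|_{ij})^{-1/2}$, and that $PD$ is orthogonal if the columns of $P$ are non-zero and orthogonal. Araujo et al.~\cite[Section 4.2]{sll} then singled out the \emph{best} rescaling, which minimizes the trace or the Frobenius norm of $I-(PD)^\top PD$ under the Lipschitz constraint. They considered these convex programs too expensive for large layers and asked for better choices of $D$.

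We show that the best rescaling can be approximated in little more time, asymptotically, than it takes to read $P$. Our construction has the following properties.

\medskip\noindent\textbf{Optimality.} The distance from orthogonality is within a factor $1+\epsilon$ of the minimum for every $P$. The error is relative, so the guarantee keeps its force for almost-orthogonal matrices.

\medskip\noindent\textbf{Generality.} The distance may be measured in any unitarily invariant norm. This includes both objectives of~\cite{sll} and all Schatten and Ky Fan norms.

\medskip\noindent\textbf{Efficiency.} The running time is nearly linear in the input size. The product $P^\top P$ is never formed.

\medskip\noindent\textbf{Formal guarantees.} The running time is polylogarithmic in the inverse failure probability. One Cholesky test, whose order of cost is at most that of a classical dense evaluation of AOL, makes the Lipschitz bound certain.

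\medskip
This is a complexity result. The rescaling is not a closed formula, the exponents of $1/\epsilon$ and of the logarithm are large, and we make no claim about accuracy or speed in training.

\section{Notation and Background}
We write $\spec{\cdot}$ for the spectral norm, $\preceq$ for the semidefinite order, $\nnz$ for the number of non-zero entries, and $t_+=\max(t,0)$. Products, quotients and inequalities of vectors are entrywise, and a dot denotes the inner product.

Fix a unitarily invariant norm $\|\cdot\|$ on $m\times m$ matrices, and put $\|y\|=\|\diag(y)\|$ for vectors. Let $\one_k$ consist of $k$ ones followed by zeros, let $h_k=1/\|\one_k\|$, and normalize $h_1=1$. The Ky Fan norm $\kf{X}$ is the sum of the $k$ largest singular values, padded with zeros if necessary. We use the following standard facts~\cite{bhatia}. Passing to the diagonal does not increase $\kf{X}$. For $X\succeq0$, $\kf{X}$ is the largest trace of a compression of $X$ to at most $k$ dimensions. Inequalities that hold for all Ky Fan norms hold for $\|\cdot\|$, and in particular
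\begin{equation}\label{eq:kf}
\kf{X}\le kh_k\|X\|,\qquad \|X\|\le\|X\|_{(m)}.
\end{equation}

Let $P\in\R^{n\times m}$. A diagonal $D$ is \emph{admissible} if $\spec{PD}\le1$. With $D$ we associate
\[
M=(PD)^\top PD,\quad N=I-M,\quad x_i=M_{ii},\quad s=1-x,\quad E=M-\diag(x).
\]
The \emph{defect} of $D$ is $\|N\|$, and $\opt$ is the least defect of an admissible $D$. We take $D\succeq0$ and identify it with $x$. Replacing $x$ by $x(1-t)$, where $t\le1$, replaces $M$ by $HMH$ with $H=\diag(1-t)^{1/2}$. The matrix $I-HMH$ has the same eigenvalues as
\begin{equation}\label{eq:Q}
N+Q(t),\qquad\text{where } Q(t)=M^{1/2}\diag(t)M^{1/2}\text{ and }\tr Q(t)=x\cdot t.
\end{equation}
So the admissible $x\geq0$ form a convex set that is closed under decreasing coordinates, and the defect is convex in $x$.

We count operations in exact real arithmetic, including elementary functions and draws of Gaussians and uniform indices. The norm is given by an oracle for a subgradient of $y\mapsto\|y\|$. For Schatten and Ky Fan norms a call takes $O(m\log m)$ operations.

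\section{Related work}
Table~\ref{tab} summarizes the guarantees discussed in this section.

\begin{table}[t]\centering
\caption{Rescaling methods at fixed accuracy $\epsilon$. The first two rows refer to Proposition~\ref{prop}.}\label{tab}
\begin{tabular}{llll}\toprule
Method & Norm & Worst-case error in the defect & Cost\\\midrule
AOL, SLL \cite{aol,sll} & trace & factor at least $m-5$ & one matrix product\\
Spectral rescaling \cite{sr} & trace & factor at least $m-5$ & several matrix products\\
Packing solvers \cite{ptz,alo} & trace & additive $\epsilon m$ & nearly linear\\
Preconditioning \cite{jlmst} & spectral & additive $\epsilon$ & $\widetilde O(\nnz(P)\kappa_\star^{1.5})$\\
Theorem~\ref{thm} & any & factor at most $1+\epsilon$ & nearly linear\\\bottomrule
\end{tabular}
\end{table}

\subsection{Closed-form methods}
Spectral normalization~\cite{miyato} divides $P$ by $\spec{P}$. AOL and its refinements have the form
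\begin{equation}\label{eq:closed}
D_{ii}=\Big(\sum_j\big|(P^\top P)^p\big|_{ij}\,w_j/w_i\Big)^{-1/(2p)}.
\end{equation}
AOL is the case $p=1$, $w=\one$. SDP-based Lipschitz layers (SLL)~\cite{sll} allow any positive weights $w$, and spectral rescaling~\cite{sr} also allows $p$ to be any power of two.

\subsection{Optimization-based methods}
Maximizing $\tr M$ is a packing semidefinite program, for which a factor $1-\epsilon$ is attainable in nearly linear time~\cite{ptz,alo}. This leaves an additive error of up to $\epsilon m$ in $\tr N$, while $\tr N$ can be arbitrarily small. For the spectral norm, the problem is optimal diagonal preconditioning. There, fast algorithms approximate the best condition number $\kappa_\star$~\cite{jlmst}, whereas the defect is $1-1/\kappa_\star$. Interior-point methods reach high accuracy at a cost far above linear~\cite{qu}.

Near orthogonality, the trace problem agrees to first order with minimizing $\sum_i\lambda_i$ subject to $\diag(\lambda)\succeq E$. Arora, Hazan and Kale~\cite{ahk} approximate this value multiplicatively, with an overhead polynomial in $m$. Lee and Padmanabhan~\cite{lp} take nearly linear time, with additive error $\epsilon\sum_{ij}|E_{ij}|$.

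\subsection{Relation to the present construction}
We borrow matrix multiplicative weights~\cite{ak}, stochastic mirror descent~\cite{njls}, randomized coordinate descent~\cite{rt}, Frank--Wolfe steps, and the threshold formula for sums of eigenvalues~\cite{ow}. Reducing a symmetric norm to logarithmically many Ky Fan norms appears in~\cite{cs}, and estimating spectral sums with stochastic linear solvers in~\cite{musco}. Our clipping of Gaussian vectors follows the idea behind the rounding in~\cite{cw}. The main work lies in a separable local model for all Ky Fan norms of $N$, and in a solver for this model whose error is proportional to the current defect.

\section{Optimally Rescaled Lipschitz Layers}
The following theorem is our main result.

\begin{thm}\label{thm}
There are an absolute constant $c$ and a randomized algorithm with the following property. Given $P\in\R^{n\times m}$, a unitarily invariant norm, and $\epsilon,\delta\in(0,\frac12)$, it returns a diagonal $D$ such that, with probability at least $1-\delta$,
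\[
\spec{PD}\le1\qquad\text{and}\qquad\|I-(PD)^\top PD\|\le(1+\epsilon)\,\opt.
\]
With $T=(\epsilon^{-1}\log(2m/\delta))^c$, it uses $O((\nnz(P)+m)T)$ operations in expectation and $O(T)$ oracle calls. With $O(nm\min(n,m))$ further operations, the first inequality holds with certainty.
\end{thm}

We write $\poly$ for any quantity bounded by $(\epsilon^{-1}\log(2m/\delta))^{O(1)}$, and call a computation \emph{fast} if its cost has the form in the theorem. There are $\poly$ calls to randomized subroutines. Each is run with failure probability $\delta/\poly$, and the statements below refer to the event that all of them succeed. We may assume that $m\ge2$, that zero rows have been deleted, and that $\epsilon$ is below a small absolute constant. It suffices to prove a factor $1+O(\epsilon)$. Put
\[
L=2(1+\log_2m),\qquad\eta=\epsilon/L.
\]

The algorithm decreases a potential built from a few Ky Fan norms. The first lemma explains how they are combined. The proofs of Lemmas~\ref{lem:phi} and~\ref{lem:step} are in the appendix.

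\begin{lem}[Combining Ky Fan norms]\label{lem:phi}
There are a set $\mathcal G\subseteq\{1,\dots,m\}$ of size $O(L/\epsilon)$ and a convex, nondecreasing, positively homogeneous $\Phi:\R^{\mathcal G}\to\R$, whose values and subgradients can be computed fast, such that
\begin{gather*}
\|X\|\le\Phi\big((\kf{X})_k\big)\le(1+\epsilon)\|X\|,\\
t_k\le kh_k\Phi(t),\qquad\Phi\big((kh_k)_k\big)\le L,\qquad\Phi(\one)\le1.
\end{gather*}
\end{lem}

\paragraph{The potential.}
Let $z$ be an optimal choice of $x$, with associated $N^*$ and $s^*=1-z$. Let $q^*$ be the number of $i$ with $z_i\le3\epsilon$. The algorithm tries every $q\in\{0,1,2,4,\dots\}$ up to $m$. We call $q$ \emph{correct} if $q\le q^*\le2q$. Define
\begin{gather*}
\Lambda=\log(1+4m)+2\lceil\log_2(20m^2)\rceil\big(1+\log(4L/\epsilon)\big),\qquad\mu=\eta/(\Lambda+2),\\
\phi_i=\log(\epsilon/x_i),\qquad R(x)=\sum_i(\phi_i)_+ .
\end{gather*}
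The term $R$ will let columns recover after they have been shrunk too far. Zero columns have $x_i=z_i=0$ throughout. They are omitted from all expressions involving $\phi_i$ and from all lower bounds on $x_i$.

For a scale $r>0$, put $\rho_k=rh_k$ and $b_k=16L\rho_k/\mu$. By Lemma~\ref{lem:phi}, an error of $\eta k\rho_k$ in each coordinate changes $\Phi$ by at most $\epsilon r$. The function
\[
\chi_k(\sigma)=\big(b_k^p+(b_k+\sigma)_+^p\big)^{1/p}-b_k
\]
is convex, with $0\le\chi_k'\le1$, $\sigma_+\le\chi_k(\sigma)\le\sigma_++b_k/p$ and $\chi_k(-\eta\rho_k)\le b_ke^{-p\eta\rho_k/b_k}$. Fix an odd $p=\poly$ with $b_k/p\le\eta\rho_k$ and $\chi_k(-\eta\rho_k)\le\eta\rho_k/m$. If $X$ is symmetric and $\sigma$ is its $k$-th largest singular value, then treating the $k$ largest eigenvalues separately gives
\begin{equation}\label{eq:smooth}
\tr\chi_k(X-\tau I)\le\kf{X}-k\sigma+2\eta k\rho_k\qquad\text{for }\tau\ge\sigma+\eta\rho_k .
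\end{equation}
For $k\in\mathcal G$ with $k>q$, and thresholds $\tau_k\in[0,b_k/2]$, let
\[
\Gamma^0_k=\kf{N}+\mu R(x),\qquad\Gamma_k=k\tau_k+\tr\chi_k(N-\tau_kI)+\mu R(x).
\]
For $k\le q$ let $\Gamma^0_k=\Gamma_k=k$. For admissible $x$ we have $\kf{N}\le\Gamma_k^0\le\Gamma_k$, and so
\begin{equation}\label{eq:upper}
\opt\le\|N\|\le\Phi(\Gamma^0)\le\Phi(\Gamma).
\end{equation}

\begin{lem}[One step]\label{lem:step}
There are $\nu,\alpha\in(0,\frac12)$, depending only on $m$ and $\epsilon$, with $1/\nu,1/\alpha\le\poly$ and the following properties. Call $(x,\tau)$ a \emph{state} if $x>0$, $N\succeq\nu\diag(s)$ and $\tau_k\in[0,b_k/2]$. For every state:
\begin{enumerate}
\item[(a)] A number $\hat\Phi$ with $\Phi(\Gamma)\le\hat\Phi\le(1+\epsilon)\Phi(\Gamma)+\epsilon r$ can be computed fast.
\item[(b)] A fast routine either aborts or returns a state with $x^+\ge x/(1+2\alpha)$. If $q$ is correct, $\opt\le r$, $\Phi(\Gamma)\le4Lr$ and $x\ge e^{-\Lambda}$, then it does not abort, and
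\[
\Phi(\Gamma^+)\le(1-\alpha)\Phi(\Gamma)+\alpha\big(\opt+O(\epsilon)r\big).
\]
\end{enumerate}
\end{lem}

Every state is admissible, since the diagonal of $N\succeq\nu\diag(s)$ shows that $s\geq0$.

\begin{proof}[Proof of Theorem~\ref{thm}]
Normalize the non-zero columns, and let $E^0$ be the off-diagonal part of the resulting Gram matrix. Gaussian trace estimation (Appendix~\ref{app:basic}) gives $\xi$ with $\|E^0\|_F\le\xi\le2\|E^0\|_F\le2m$. If $\xi=0$, the normalization is optimal. Assume $\xi>0$. The $2\times2$ minors of $N^*$ give $s_i^*s_j^*\ge z_iz_j(E^0_{ij})^2$. Distinguishing whether $\max_is_i^*\le\frac12$, we obtain
\[
\opt\ge\max_is_i^*\ge\tfrac12\max_{ij}|E^0_{ij}|\ge\xi/(4m).
\]

For each $q$, start from $x_i=1/(1+2\xi)$ on the non-zero columns, which satisfies $N\succeq\frac12\diag(s)$, and from $r=4m\xi+2q$. Run $\lceil\log_2(20m^2)\rceil$ phases, stopping early if a step aborts. A phase sets $\tau_k=2\rho_k$, makes $\lceil\alpha^{-1}\log(4L/\epsilon)\rceil$ steps, records $x$ and $\hat\Phi$, and halves $r$. The output is the record with the smallest $\hat\Phi$. This computation is fast. Every record is admissible and has defect at most $\hat\Phi$ by~\eqref{eq:upper}, so it remains to exhibit one good record.

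Let $q$ be correct. The choice of $\Lambda$ ensures $x\ge e^{-\Lambda}$ throughout. Initially $\tr N\le2m\xi+q^*$ and $R(x)\le2m\xi$, so $\Phi(\Gamma^0)\le r$. Moreover $r\le20m^2\opt$ initially, because $q\ge1$ implies $\opt\ge\frac12$.

Suppose a phase starts with $\Phi(\Gamma^0)\le r$. Then $\opt\le r$ and $\Gamma_k^0\le k\rho_k$. By~\eqref{eq:smooth}, $\Gamma_k\le4k\rho_k$, and hence $\Phi(\Gamma)\le4Lr$. Lemma~\ref{lem:step} preserves this bound, and the phase ends with $\Phi(\Gamma)\le\opt+O(\epsilon)r$. If $r\ge4\opt$, this is at most $r/2$, so the next phase starts under the same hypothesis. The first phase with $r<4\opt$ therefore records $\hat\Phi\le(1+O(\epsilon))\opt$.

For the last claim, put $W=PD$ and test the smaller of $I-W^\top W$ and $I-WW^\top$ for positive semidefiniteness by Cholesky elimination. If the test fails, return $D=I/\|P\|_F$.
\end{proof}

\subsection{Fully-Connected Lipschitz Layers}
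With $D$ from Theorem~\ref{thm}, the layer $v\mapsto PDv+b$ has Jacobian $PD$ and is 1-Lipschitz.

\paragraph{Discussion.}
If $P$ has non-zero orthogonal columns, then $\opt=0$ and $PD$ is exactly orthogonal. The tightness statement of~\cite{aol} is thus the extreme case of the relative error bound. As with AOL, the rescaling keeps the sparsity pattern of $P$ and can be absorbed into the weights before prediction.

\subsection{Convolutional Lipschitz Layers}
A convolution stays a convolution if the scale factors depend only on the input channel. This restriction costs nothing.

\begin{lem}[Convolutional layers]
Let $J$ be the Jacobian of a stride-one circular convolution with a $k\times k\times c_I\times c_O$ kernel on $a\times a$ images, where $a\ge k$. Then Theorem~\ref{thm} holds for $J$ with a channel-wise $D$. Here $\opt$ still ranges over all diagonal matrices, and $\nnz(J)\le a^2k^2c_Ic_O$.
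\end{lem}
\begin{proof}
Apply the theorem to $J$ and average $D^2$ over all cyclic translations. These commute with $J^\top J$, so they preserve admissibility and the defect. By convexity, the average is admissible and its defect is no larger.
\end{proof}

\paragraph{Discussion.}
The cost is that of $\poly$ forward passes on one image. Unlike that of AOL, it depends on the image size. A zero-padded convolution on images of side at most $a-k+1$ is a submatrix of the circular one and inherits the Lipschitz bound. We claim optimality only for circular padding.

\section{Comparison with Closed-Form Rescalings}
No choice of the parameters in~\eqref{eq:closed} achieves the guarantee of Theorem~\ref{thm}, even if the choice depends on $P$.

\begin{prop}\label{prop}
For every $m\ge6$ there is a $P\in\R^{m\times m}$ with $\opt>0$ for which spectral normalization, and~\eqref{eq:closed} with any integer $p\ge1$ and any $w>0$, have defect at least $(1-5/m)\|I\|\,\opt$.
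\end{prop}

The factor is $m-5$ for the trace norm and $(m-5)/\sqrt m$ for the Frobenius norm.

\begin{proof}
Let $l=m-2$, let $t>0$ be small, and take $P=G^{1/2}$ with
\[
G=G_1\oplus\begin{pmatrix}4&2t\\2t&1\end{pmatrix},\qquad G_1=(1+t)I_l-t\one\one^\top.
\]
The choice $x_i=1/(1+t)$ is admissible, so $0<\opt\le mt$. By~\eqref{eq:kf} with $k=m$, it suffices to show that each method has $\tr N\ge m(m-5)t$. All $s_i$ are non-negative, since $(G^p)_{ii}\ge G_{ii}^p$.

Spectral normalization has $s_m\ge\frac34$. If $2^p\ge4/t^2$, then $(G^p)_{mm}\ge(2t)^24^{p-2}\ge2^p$, so $s_m\ge\frac12$. In the remaining case $p=O(\log(1/t))$. The symmetric matrix $|G_1^p|$ has constant row sums $\varrho=1+p(l-1)t+O_m(p^2t^2)$. Concavity of the logarithm gives
\[
-p\log x_i\ge\log\varrho+\varrho^{-1}\sum_j|G_1^p|_{ij}\log(w_j/w_i)\qquad(i\le l).
\]
The weights cancel when we sum over $i$. Therefore
\[
\tr N\ge1-\prod_{i\le l}x_i\ge1-\varrho^{-l/p}=l(l-1)t-O_m(pt^2).
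\]
As $l(l-1)=m(m-5)+6$, the claim follows for small $t$.
\end{proof}

\section{Conclusion}
We showed that the 1-Lipschitz column rescaling closest to orthogonality can be approximated to relative error $\epsilon$ in nearly linear time, in every unitarily invariant norm. AOL and its closed-form refinements can be worse by a factor linear in the width. It remains open whether the same guarantee can be reached deterministically, or by a differentiable procedure cheap enough to run at every training step.

\appendix
\section{Appendix}
Symbols introduced in a subsection are local to it.

\subsection{Proof of Lemma~\ref{lem:phi}}
Choose $\mathcal G$ so that, for every $j\le m$, the smallest element $k(j)\ge j$ of $\mathcal G$ exists and is at most $(1+\epsilon)j$. Let $\Pi$ be the set of $\pi\in\R^m_{\ge0}$ with $\sum_j\pi_j\|y\|_{(j)}\le\|y\|$ for all $y$, and define
\[
\Phi(t)=\max_{\pi\in\Pi}\sum_j\pi_jt_{k(j)}.
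\]
To compute it, form the least concave nondecreasing majorant of $(0,t_{k(1)},\dots,t_{k(m)})$, and let $y_1\ge\dots\ge y_m\ge0$ be its increments. Then $\Phi(t)\le\|y\|$. Take a subgradient $v$ of the norm at $y$ and average it over the permutations and sign changes that fix $y$. Now $v$ is constant where $y$ is constant and zero where $y$ is zero. It is also non-negative and nonincreasing, since otherwise a sign change or a swap would raise $v\cdot y$ above $\|y\|$. With $v_{m+1}=y_{m+1}=0$, the vector $\pi_j=v_j-v_{j+1}$ lies in $\Pi$. It is supported on indices with $y_j>y_{j+1}$, where the majorant equals $t_{k(j)}$. Thus $\Phi(t)=v\cdot y=\|y\|$, and $\pi$ provides a subgradient.

The first two inequalities follow from $\|X\|_{(j)}\le\|X\|_{(k(j))}\le(1+\epsilon)\|X\|_{(j)}$. By~\eqref{eq:kf}, $\Pi$ contains the $k$-th unit vector divided by $kh_k$, which gives $t_k\le kh_k\Phi(t)$. Testing $\pi$ on $\one_1$ gives $\Phi(\one)\le1$. Finally, $k(j)h_{k(j)}\le2jh_j\le2\|h\|_{(j)}$, and splitting $h$ into dyadic blocks shows $\|h\|\le1+\log_2m$. \qed

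\subsection{Basic routines}\label{app:basic}
\emph{Coordinate descent.}
Let $A\succ0$ be a diagonal matrix minus a multiple of $M$, with $A\succeq\nu\diag(A_{11},\dots,A_{mm})$ and $1/\nu\le\poly$. Let $\psi\ge0$, with $\psi(0)=0$, be a sum of convex piecewise quadratic functions of single coordinates, each with $\poly$ pieces. Consider
\[
f(v)=v^\top Av-2b\cdot v+\psi(v).
\]
Starting at $0$, minimize $f$ exactly along a uniformly random coordinate, and repeat. Let $v+d$ be the minimizer of $f$. By convexity of $\psi$, the changes caused by the $m$ trial moves $v_i\mapsto v_i+\nu d_i$ sum to at most
\[
\nu\big(2(Av-b)\cdot d+\psi(v+d)-\psi(v)\big)+\nu^2\sum_iA_{ii}d_i^2\le\nu\big(\min f-f(v)\big).
\]
After $jm$ steps, therefore,
\begin{equation}\label{eq:cd}
f(v)\le0,\qquad\E f(v)-\min f\le e^{-\nu j}\,b^\top A^{-1}b .
\end{equation}
If we maintain $PDv$, a step touches one column and has expected cost $O(\nnz(P)/m)+\poly$. So $j=\poly$ is fast. No upper bound on the eigenvalues of $A$ is needed.

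\medskip\noindent\emph{Matrix functions.}
Say that $X$ \emph{can be applied} if, for any prescribed $\iota=e^{-\poly}$, a fast routine computes $Xg$ with root mean square error at most $\iota\|g\|_2$. If $U$ is diagonal and $0\prec U\preceq A$, then~\eqref{eq:cd} with $\psi=0$ and $b=U^{1/2}g$ shows that the contraction $U^{1/2}A^{-1}U^{1/2}$ can be applied. So can an average of $\poly$ such contractions, and any polynomial in it of degree $\poly$ with coefficients of size $e^{\poly}$. Indeed, Horner's rule amplifies the errors by at most $e^{\poly}$.

\medskip\noindent\emph{Gaussian estimates.}
For $X\succeq0$ and standard Gaussian $g$, the mean of $j$ independent copies of $g^\top Xg$ is within a factor $1\pm\theta$ of $\tr X$, except with probability $2e^{-\Omega(j\theta^2)}$~\cite{at}. By polarization of the rank-one case, the mean of $(v\cdot g)(v'\cdot g)$ likewise estimates $v\cdot v'$ to within $\theta\|v\|_2\|v'\|_2$. By Markov's inequality, inexact application of the matrices adds an error of only $e^{-\poly}$.

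\subsection{Minimizing a separable model}
\begin{lem}\label{lem:core}
Let $E'$ be a positive multiple of $E$, let $u>0$ satisfy $\diag(u)\succeq E'$, and let $1\le J,K,1/\theta\le\poly$. Let $\ell_1,\dots,\ell_J$ be functions on a box $[0,\bar\lambda]\subset\R^m$. Assume that each is a sum of convex, nondecreasing, piecewise linear functions of single coordinates, with $O(1)$ pieces per coordinate. Let $\Psi:\R^J\to\R$ be convex, nondecreasing and 1-Lipschitz for the maximum norm, with fast subgradients. Call a point $\lambda^*$ of the box a \emph{competitor} if
\[
\diag(\lambda^*)\succeq E',\qquad\ell_j(\lambda^*)-\ell_j(0)\le K\ \text{ for all }j,\qquad\frac1m\sum_i\frac{\lambda_i^*}{u_i}\le K.
\]
A fast routine either aborts or returns a point $\lambda$ of the box with $\diag(\lambda+\theta u)\succeq E'$. If $\lambda^*$ is a competitor, it does not abort, and $\Psi(\ell(\lambda))\le\Psi(\ell(\lambda^*))+\theta$.
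\end{lem}

\begin{proof}
\emph{Step 1: reformulation.}
Cut each interval $[0,\bar\lambda_i]$ at all breakpoints. A segment $e$ has a coordinate $i(e)$ and a slope $\sigma_{je}\ge0$ in $\ell_j$. Give it the price
\[
\omega_e=\frac1{K'}\Big(\frac1{mu_{i(e)}}+\sum_j\sigma_{je}\Big),\qquad K'=(J+1)K,
\]
and let $\bar a_e$ be the smaller of its length and $1/\omega_e$. For $0\le a\le\bar a$ put
\[
\lambda_i(a)=\sum_{i(e)=i}a_e,\qquad
\varphi(a)=\frac{\theta}{8K'}\Big[\Psi\Big(\big(\ell_j(0)+\textstyle\sum_e\sigma_{je}a_e\big)_j\Big)-\Psi(\ell(0))\Big].
\]
Then $\varphi\ge0$ is convex, with subgradients between $0$ and $\theta\omega/8$. The bracket is at least $\Psi(\ell(\lambda(a)))-\Psi(\ell(0))$, with equality if the segments are filled from left to right. Filled in this way, a competitor gives a point $a^*$ with $\omega\cdot a^*\le1$ and $\varphi(a^*)\le\theta/8$.

With $U=\diag(u)$, define
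\[
A(a)=2U+\diag(\lambda(a))-E',\qquad\mathcal R(a)=U^{1/2}A(a)^{-1}U^{1/2}.
\]
We have $A(a)\succeq U+\diag(\lambda(a))$, so $0\prec\mathcal R(a)\preceq I$ and Appendix~\ref{app:basic} applies with $\nu=\frac12$. The map $\mathcal R$ is convex in the semidefinite order, $\mathcal R(a^*)\preceq\frac12I$, and
\begin{equation}\label{eq:res}
\mathcal R(a)\preceq\big(\tfrac12+\tfrac\theta4\big)I\ \Longrightarrow\ A(a)\succeq(2-\theta)U\ \Longrightarrow\ \diag(\lambda(a)+\theta u)\succeq E'.
\end{equation}
In Steps 2 and 3, $S$ is a matrix that can be applied, $\|S\|_F\le1$, and $F(a)=\tr(S^\top\mathcal R(a)S)\in[0,1]$. The parameter $\zeta=1/\poly$ is sufficiently small.

\medskip\noindent\emph{Step 2: bounded substitutes for the gradient.}
The gradient of $F$ can be too large for mirror descent. For $1\le\kappa\le8mK'/\zeta$, consider instead the convex function
\[
H(a)=\min\{F(a+a')+\kappa\,\omega\cdot a':0\le a'\le\bar a-a\}.
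\]
We claim that, given $a$, a fast routine samples a vector $y$ with $0\le y\le\kappa\omega/\zeta$ and
\begin{equation}\label{eq:clip}
\E[y]\cdot(a^\circ-a)\ge H(a)-F(a^\circ)-2\zeta\qquad\text{for all }0\le a^\circ\le\bar a.
\end{equation}
Draw a standard Gaussian $g$ and define
\[
\psi(v)=\sum_e(\bar a_e-a_e)\big(v_{i(e)}^2-\kappa\omega_e/\zeta\big)_+,\qquad
\mathcal L(v)=2(Sg)^\top U^{1/2}v-v^\top A(a)v-\psi(v).
\]
Let $a'$ attain $H(a)$, let $V=A(a+a')^{-1}U^{1/2}S$, and let $w_i$ be the squared length of row $i$ of $V$. Then $\partial_eF(a+a')=-w_{i(e)}$. Optimality of $a'$ gives
$a'_e(w_{i(e)}-\kappa\omega_e)=(\bar a_e-a_e)(w_{i(e)}-\kappa\omega_e)_+$. Consequently
\[
\E[\mathcal L(Vg)+\psi(Vg)]=F(a+a')+\sum_ea_e'w_{i(e)}=H(a)+\sum_e(\bar a_e-a_e)(w_{i(e)}-\kappa\omega_e)_+ .
\]
The function $w\mapsto\E(wg_1^2-1/\zeta)_+$ is 1-Lipschitz, and on $[0,1]$ it is at most $\iota=4e^{-1/(2\zeta)}$. So it is at most $(w-1)_++\iota$ for all $w\geq0$. There are at most $m\cdot\poly$ segments and $\omega_e\bar a_e\le1$. It follows that
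\[
\E\max\mathcal L\ge\E\mathcal L(Vg)\ge H(a)-\iota\kappa\,\omega\cdot\bar a\ge H(a)-\zeta.
\]

The routine computes an approximation $\tilde g$ of $Sg$, substitutes it into $\mathcal L$, and maximizes the result by coordinate descent. Its output $v$ has non-negative objective value, so $\|U^{1/2}v\|_2\le2\|\tilde g\|_2$. The exact maximizer of $\mathcal L$ obeys the same bound with $Sg$. The substitution therefore loses at most $4\|\tilde g-Sg\|_2(\|\tilde g\|_2+\|Sg\|_2)$. By Cauchy--Schwarz and~\eqref{eq:cd}, sufficient accuracy gives $\E\mathcal L(v)\ge H(a)-2\zeta$.

Return $y_e=\min(v_{i(e)}^2,\kappa\omega_e/\zeta)$. Since $a^\circ\le\bar a$, we have $\sum_e(a_e^\circ-a_e)v_{i(e)}^2\le y\cdot(a^\circ-a)+\psi(v)$. Hence
\[
\mathcal L(v)-y\cdot(a^\circ-a)\le2(Sg)^\top U^{1/2}v-v^\top A(a^\circ)v\le(Sg)^\top\mathcal R(a^\circ)Sg.
\]
Taking expectations proves~\eqref{eq:clip}.

\medskip\noindent\emph{Step 3: halving the unknown correction.}
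Let $F^*\le1$ be the minimum of $F+\varphi$ subject to $0\le a\le\bar a$ and $\omega\cdot a\le1$. Put $j_0=\lceil\log_2(mK'/\zeta)\rceil$, so that $3j_0\zeta\le1$ for small $\zeta$. Starting from $a^0=0$, we construct $a^j$ for $j\le j_0$ such that
\[
\mathcal A_j=\{a:a^j\le a\le\bar a,\ \omega\cdot(a-a^j)\le2^{-j}\}
\]
contains a point $a^\circ$ with $(F+\varphi)(a^\circ)\le F^*+3j\zeta$.

Given $a^j$, take $\kappa=2^{j+2}$. In the coordinates $2^j\omega_e(a_e-a^j_e)$, with one slack coordinate added, $\mathcal A_j$ is a probability simplex with upper bounds on the coordinates. On a convex subset of a $d$-dimensional simplex, follow-the-regularized-leader with entropy has average regret $O(G\sqrt{\log(2d)/T})$ over $T$ rounds against loss vectors of maximum norm at most $G$~\cite{ss}. For our subset, each iterate is found by sorting.

At the iterate $a_t$, use the loss vector $\nabla\varphi(a_t)-y_t$, where $\nabla\varphi$ is a subgradient and $y_t$ is a fresh sample from Step 2. In the new coordinates $G\le4/\zeta$. By Azuma's inequality, replacing each $y_t$ by its conditional expectation changes the average regret against $a^\circ$ by at most $\zeta/2$ when $T=\poly$ is large. By~\eqref{eq:clip} and convexity, the average $a^{j+1}$ of the iterates then satisfies
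\[
H(a^{j+1})+\varphi(a^{j+1})\le F^*+3(j+1)\zeta\le2.
\]
Let $a'$ attain $H(a^{j+1})$. Then $\omega\cdot a'\le2/\kappa=2^{-j-1}$, and adding $a'$ increases $\varphi$ by at most $\kappa\,\omega\cdot a'$. So $a^{j+1}+a'$ is the required point of $\mathcal A_{j+1}$.

For $j=j_0$, the prices give $\lambda(a^\circ)-\lambda(a^j)\le\zeta u$. Thus $A(a^\circ)\preceq(1+\zeta)A(a^j)$ and $F(a^j)\le F(a^\circ)+\zeta$. As $\varphi$ is nondecreasing, $(F+\varphi)(a^j)\le F^*+(3j_0+1)\zeta$. This error can be made smaller than any prescribed $1/\poly$.

\medskip\noindent\emph{Step 4: matrix multiplicative weights.}
Let $\varsigma=\theta^2/(40K')$ and $T=\lceil\varsigma^{-2}\log(m+1)\rceil$. For $t=1,\dots,T+1$ put
\[
Y_t=\exp\Big(\varsigma\sum_{t'<t}B_{t'}\Big),\qquad Z_t=1+\tr Y_t,\qquad\text{where }B_t=\mathcal R(a_t)-\tfrac12I .
\]
A Taylor polynomial shows that $Y_t^{1/2}$ can be applied, so we can compute $\hat Z_t\in[Z_t,(1+\varsigma)Z_t]$. Obtain $a_t$ from Step 3 with $S=(Y_t/\hat Z_t)^{1/2}$ and error $\varsigma$. Let $a$ be the average of $a_1,\dots,a_T$. Return $\lambda(a)$ if $\log\hat Z_{T+1}\le\varsigma T\theta/4$, and abort otherwise. If we do not abort, then $\frac1T\sum_tB_t\preceq\frac\theta4I$, and convexity of $\mathcal R$ together with~\eqref{eq:res} gives the first claim.

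Suppose a competitor exists. Since $\mathcal R(a^*)\preceq\frac12I$, Step 3 yields
$\tr(Y_tB_t)/Z_t\le\varphi(a^*)-\varphi(a_t)+2\varsigma$.
The Golden--Thompson inequality $\tr e^{X+X'}\le\tr(e^Xe^{X'})$ and $e^{\varsigma B_t}\preceq I+\varsigma B_t+\varsigma^2I$ give
$\log(Z_{t+1}/Z_t)\le\varsigma\tr(Y_tB_t)/Z_t+\varsigma^2$. Summing, we get
\[
0\le\frac{\log Z_{T+1}}{\varsigma T}\le\varphi(a^*)-\varphi(a)+4\varsigma .
\]
The routine does not abort, because $\theta/8+5\varsigma\le\theta/4$. Also $\varphi(a)\le\varphi(a^*)+4\varsigma$, which implies the bound on $\Psi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}
Put $C=\max(3/\epsilon,\Lambda+2+1/\mu)$. We choose, in this order, $K$ large, $\beta$ small, $\nu=\beta^2$, $\gamma$ small, and $\alpha=\gamma\beta$. All of them lie between $1/\poly$ and $\poly$. The symbol $\lesssim$ hides $\poly$ factors that do not depend on $K,\beta,\gamma$. When we work with a single $k>q$, we drop the index from $\rho,b,\chi,\tau,\Gamma$.

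\medskip\noindent\emph{Step 1: estimates.}
Let $\xi(y)=(b^p+y^p)^{1/p}-b$ and
\[
Y=N+(b-\tau)I,\qquad Z=\xi'(Y),\qquad c_i=(MZ)_{ii}.
\]
Then $\chi(N-\tau I)=\xi(Y)$ and $0\preceq Z\preceq I$. As $Z$ commutes with $M$, we have $0\le c_i\le\min(x_i,Z_{ii})$ and $\tr(ZQ(t))=c\cdot t$.

Since $N\succeq\nu\diag(s)$, the contraction $X=b(Y+bI)^{-1}$ can be applied. With $\Theta(v)=v^p+(1-v)^p$,
\[
Z^{1/2}=(I-X)^{(p-1)/2}\,\Theta(X)^{-(p-1)/(2p)},\qquad\xi(Y)=(Y+bI)\big(\Theta(X)^{1/p}-X\big).
\]
If a complex $v$ is within $1/(20p)$ of $v_0\in[0,1]$, then $|\Theta(v)-\Theta(v_0)|\le2(e^{1/10}-1)\Theta(v_0)\le\Theta(v_0)/4$. Both powers of $\Theta$ are thus analytic and bounded by $2^{O(p)}$ on this neighbourhood of $[0,1]$. Their Chebyshev interpolants of degree $j$ have error $2^{O(p)}e^{-\Omega(j/p)}$~\cite[Theorem 8.2]{tref} and monomial coefficients of size $2^{O(p+j)}$. So $Z^{1/2}$ and $\Theta(X)^{1/p}$ can be applied.

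For any $\theta=1/\poly$, Gaussian estimates now give $\tr Z$ and $\tr\xi(Y)$ with relative error $\theta$. From the vectors $Z^{1/2}g$ and $MZ^{1/2}g$ they give every $c_i$ with error $\theta Z_{ii}$. The additional errors are $e^{-\poly}$, multiplied in the case of $\tr\xi(Y)$ by $\spec{Y+bI}\le\Gamma+2b$. In particular, we can compute a number between $\Gamma_k$ and $(1+\epsilon)\Gamma_k+\eta k\rho_k$ for each $k$. This proves (a).

\medskip\noindent\emph{Step 2: the routine.}
Let $u=s+\rho$ and $u^0=s+\min(1,\rho_m)$, so that $u^0\le u$ and $u^0\le2$. For $-s\le d\le2\beta$ and $\tau'\in[0,b/2]$, define the model
\begin{align*}
\ell_k(d,\tau')=\Gamma&+(k-\tr Z)(\tau'-\tau)+\sum_i\big[c_i\min(d_i,2\beta Ku_i)+x_i(d_i-2\beta Ku_i)_+\big]\\
&+\mu\sum_i\big[(\phi_i+d_i)_+-(\phi_i)_+\big].
\end{align*}
Small changes are charged at the rate of the gradient, and large ones at the worst-case rate $x_i$. For $k\le q$ put $\ell_k=k$. Let $\hat\ell_k$ be the model formed from the estimates, with the estimate of $c_i$ clipped to $[0,x_i]$. It is convex and nondecreasing in $d$. Choose $\tau'_k$ to minimize its second term.

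Substitute $d=\lambda+\nu u^0-s$, where $0\le\lambda\le s+2\beta-\nu u^0$. Apply Lemma~\ref{lem:core} with $E'=E/(1-\nu)$, the vector $u^0$, accuracy $\nu$, the functions $\hat\ell_k/(k\rho_k)$, a large $\poly$ bound for competitors, and
$\Psi(t)=\Phi((k\rho_kt_k)_k)/(Lr)$.
This is allowed because the state condition says $\diag(s)\succeq E'$. Unless the call aborts, return
\[
x^+=x/(1+\gamma d),\qquad\tau^+=\tau+\gamma(\tau'-\tau).
\]
We have $\diag(s+d)\succeq E'$, and hence $(1-\nu)\diag(s+\gamma d)\succeq E$. Multiplying on both sides by $\diag(1+\gamma d)^{-1/2}$ gives $(1-\nu)\diag(s^+)\succeq E^+$. So the output is a state, and $x^+\ge x/(1+2\alpha)$.

From now on assume the additional hypotheses of (b). Then $\kf{N}+\mu R\le\Gamma\le4Lk\rho$ and $\kf{s^*}\le\kf{N^*}\le k\rho$. Concavity of $t\mapsto t^{1/p}$ and logarithmic differentiation give, respectively,
\begin{equation}\label{eq:self}
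y\xi'(y)\le p\,\xi(y),\qquad y\xi''(y)\le p\,\xi'(y).
\end{equation}
As $Y\succeq N+\frac b2I\succeq\rho I$, the first of these implies $\tr Z\lesssim k$. Therefore
\begin{equation}\label{eq:grad}
\sum_iZ_{ii}v_i\lesssim\kf{v}\quad(v\ge0),\qquad\kf{u+s^*}\lesssim k\rho .
\end{equation}
For $2\beta K\le1$ we have $|\min(d_i,2\beta Ku_i)|\le u_i$. So~\eqref{eq:grad} shows that $-\ell_k\lesssim k\rho$, and that sufficiently accurate estimates give $|\hat\ell_k-\ell_k|\le\beta\eta k\rho$, both on the whole domain.

\medskip\noindent\emph{Step 3: the model bounds the new potential.}
We show that
\begin{equation}\label{eq:model}
\Gamma_k^+\le(1-\gamma)\Gamma_k+\gamma\,\ell_k(d,\tau')+\gamma\beta\eta k\rho .
\end{equation}
By~\eqref{eq:Q} and $t/(1+t)\le t$, the eigenvalues of $N^+$ are at most those of $N+\gamma Q(d)$. Split $d=d'+d''$ with $d'=\min(d,2\beta Ku)$ and $d''\ge0$. As $\chi'\le1$, the summand $\gamma Q(d'')$ increases $\tr\chi$ by at most $\gamma\,x\cdot d''$.

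The remaining change of $Y$ is $\gamma V$, with $V=Q(d')-(\tau'-\tau)I$. The state condition gives $Q(s)\preceq MN/\nu\preceq N/\nu$. Thus $\pm Q(d')\preceq Q(u)\preceq Y/\nu$ and $\pm V\preceq2Y/\nu$. Let $0\le t\le\gamma\le\nu/(4p)$. Then $Y_t=Y+tV$ lies between $(1\pm\frac1{2p})Y$, so $\tr\xi(Y_t)\le2\Gamma$ by~\eqref{eq:self}, and $\tilde V=Y_t^{-1/2}VY_t^{-1/2}$ has spectral norm at most $4/\nu$. In an eigenbasis of $Y_t$, with eigenvalues $y_i$, the Daleckii--Krein formula~\cite{bhatia} gives
\[
\frac{d^2}{dt^2}\tr\xi(Y_t)=\sum_{ij}\frac{\xi'(y_i)-\xi'(y_j)}{y_i-y_j}\,y_iy_j\tilde V_{ij}^2
\le2p\spec{\tilde V}^2\sum_iy_i\xi'(y_i)\le64p^2\nu^{-2}\Gamma .
\]
Here we used that, by~\eqref{eq:self}, the divided difference is at most $p\xi'(y_i)/y_j$ when $y_i\ge y_j$. The first derivative at $t=0$ is $c\cdot d'-(\tau'-\tau)\tr Z$. Finally,
$(\phi_i^+)_+\le(\phi_i+\gamma d_i)_+\le(1-\gamma)(\phi_i)_++\gamma(\phi_i+d_i)_+$.
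For small $\gamma$, these bounds prove~\eqref{eq:model}.

\medskip\noindent\emph{Step 4: a direction towards the optimum.}
Call $i$ \emph{capped} if $z_i>Cx_i$, and let $n_c$ be the number of capped indices. They have $\phi_i\ge1$, so $n_c\le R\le4Lk\rho/\mu$. The point $z'=\min(z,Cx)$ is admissible. By~\eqref{eq:Q}, its matrix $N'$ satisfies $\kf{N'}\le\kf{N^*}+n_c$.

Put $w=1-z'/x$, with $w_i=0$ on zero columns. Then $1-C\le w\le s^*$. Also $-w\le Cs$, as one sees by distinguishing whether $x_i\ge1/C$. The point $x(1-\beta w)=(1-\beta)x+\beta z'$ is admissible. This means $\diag(\lambda^*)\succeq E'$ for
\[
\lambda^*=\frac1{1-\nu}\Big(s+\frac{\beta w}{1-\beta w}\Big),\qquad0\le\lambda^*\le2(s+w_+).
\]
The corresponding direction is $d^*=\lambda^*+\nu u^0-s=\beta w+e$, where
\begin{equation}\label{eq:e}
0\le e=\frac{\beta^2w^2}{1-\beta w}+\nu\lambda^*+\nu u^0\le4C\beta^2(u^0+|w|)\le8C^2\beta^2(u^0+s^*)\le\frac\beta{10}.
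\end{equation}
In particular $d^*\le2\beta$.

\medskip\noindent\emph{Step 5: the optimum also pays for large changes.}
Let $B=\{i:w_i>Ku_i\}$. On $B$ we have $z_i'=z_i$ and $s_i^*>Ku_i$. Since $\kf{s^*}\le k\rho$, this forces $|B|<k$ and then $\sum_Bu_i\le k\rho/K$. Hence $|B|\le k/K$ and $\tr N_{BB}\le k\rho/K$.

Let $w^\circ$ equal $w$ outside $B$ and $0$ on $B$, and let $N^\circ=N+Q(w^\circ)$. By~\eqref{eq:Q}, $N^\circ$ has the eigenvalues of a matrix with diagonal blocks $N_{BB}$ and $N'_{B^cB^c}$. The off-diagonal block of that matrix is $N_{B^cB}$ with its rows multiplied by factors of size at most $\sqrt C$. The trace norm of $N_{B^cB}$ equals $\tr(O^\top NI_B)$, where $I_B$ consists of the columns of $I$ indexed by $B$ and $O$ is a suitable partial isometry with $|B|$ columns. By Cauchy--Schwarz it is at most $(\kf{N}\tr N_{BB})^{1/2}\le2k\rho\sqrt{L/K}$. Thus
\[
\kf{N^\circ}\le\kf{N'_{B^cB^c}}+\tr N_{BB}+4k\rho\sqrt{CL/K}.
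\]
Next, $\tr N_{BB}+\sum_Bx_iw_i=\tr N'_{BB}$, and
\[
\kf{N'_{B^cB^c}}+\tr N'_{BB}\le\|N'\|_{(k+|B|)}\le(1+1/K)\kf{N'}.
\]
For large $K$ we conclude that
\begin{equation}\label{eq:large}
\kf{N^\circ}+\sum_Bx_iw_i\le\kf{N^*}+n_c+\eta k\rho .
\end{equation}

Let $\tau^\circ$ be the $k$-th largest singular value of $N^\circ$ plus $\eta\rho$. By~\eqref{eq:large}, $\tau^\circ\le(3+4L/\mu)\rho\le b/2$. The function $(\tau,N)\mapsto k\tau+\tr\chi(N-\tau I)$ is convex, so~\eqref{eq:smooth} gives
\begin{equation}\label{eq:conv}
\Gamma-\mu R+(k-\tr Z)(\tau^\circ-\tau)+c\cdot w^\circ\le\kf{N^\circ}+3\eta k\rho .
\end{equation}
Outside $B$, the first upper bound in~\eqref{eq:e} gives $d_i^*\le2\beta Ku_i$. By~\eqref{eq:grad} and~\eqref{eq:e}, $c\cdot e+\sum_Be_i\lesssim\beta^2k\rho$. For small $\beta$, the first sum in the model at $d^*$ is therefore at most
\begin{equation}\label{eq:first}
\beta\Big(c\cdot w^\circ+\sum_Bx_iw_i+\eta k\rho\Big).
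\end{equation}

\medskip\noindent\emph{Step 6: the term $R$ pays for the capped indices.}
We use $d_i^*\le\beta(w_i+\frac1{10})$ and $\phi_i\le\Lambda$.
\begin{itemize}
\item If $i$ is capped, then $w_i=1-C$ and $\phi_i\ge1$. For small $\beta$, $(\phi_i+d_i^*)_+\le(1-\beta)\phi_i-\beta/\mu$.
\item If $i$ is not capped and $z_i>3\epsilon$, then $w_i+\frac1{10}\le\frac{11}{10}-3e^{\phi_i}\le-\phi_i$. So $(\phi_i+d_i^*)_+\le(1-\beta)(\phi_i)_+$.
\item For the at most $q^*$ other indices, $(\phi_i+d_i^*)_+\le(1-\beta)(\phi_i)_++\beta(\Lambda+2)$.
\end{itemize}
We have $\kf{N^*}\ge(1-3\epsilon)\min(k,q^*)$ and $q^*\le2k$, so $q^*\le4k\rho$. The last term of the model at $d^*$ is thus at most $\beta(-\mu R-n_c+4\eta k\rho)$. Put $\tau^*=\tau+\beta(\tau^\circ-\tau)$. Together with~\eqref{eq:large}, \eqref{eq:conv} and~\eqref{eq:first}, we obtain
\begin{equation}\label{eq:good}
\ell_k(d^*,\tau^*)\le(1-\beta)\Gamma_k+\beta\big(\kf{N^*}+9\eta k\rho_k\big).
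\end{equation}

\medskip\noindent\emph{Step 7: conclusion.}
For $k\le q$ we have $\ell_k=\Gamma_k=k\le\kf{N^*}/(1-3\epsilon)$. With~\eqref{eq:good}, Lemma~\ref{lem:phi} gives
\[
\Phi(\ell(d^*,\tau^*))\le(1-\beta)\Phi(\Gamma)+\beta\big(\opt+O(\epsilon)r\big).
\]
The point $\lambda^*$ is a competitor in the call to Lemma~\ref{lem:core}. Indeed, $\hat\ell_k(\cdot,\tau')\le\hat\ell_k(\cdot,\tau^*)$, so the increments of the models are bounded by~\eqref{eq:good} and the last sentence of Step 2. Also $\frac1m\sum_i\lambda_i^*/u_i^0\le4$, because $\lambda^*\le2(s+s^*)$ and $\sum_is_i^*\le m\min(1,\rho_m)$. For $\beta\le\eta$, the direction found by the routine therefore satisfies
\[
\Phi(\ell(d,\tau'))\le\Phi(\ell(d^*,\tau^*))+3\beta\epsilon r .
\]
Applying $\Phi$ to~\eqref{eq:model} and using its convexity yields
$\Phi(\Gamma^+)\le(1-\gamma\beta)\Phi(\Gamma)+\gamma\beta(\opt+O(\epsilon)r)$.
This proves (b). \qed

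\end{document}
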